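# Mining the Most Significant Rectangle of a Noisy Grid: Near-Linear Time for Two Letters and Exponent 4/3 for Large Alphabets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Locating the region of a grid that deviates most from a null model is a basic task in disease surveillance, image analysis and rule mining. Given a grid of $N$ letters, the *most significant rectangle* (MSR) is the axis-parallel rectangle with the highest chi-square value. There are $\Theta(N^2)$ rectangles, and even an optimal string algorithm, applied to every band of rows, needs $\Omega(N^{3/2})$ time. We go below this bound on every *noisy* grid, that is, a grid whose cells are independent and have non-vanishing variance but otherwise follow arbitrary distributions. For two letters, and more generally for scalar measurements, we compute the whole convex hull of the (baseline, measurement) totals of all rectangles in expected time $\tilde O(N)$. This maximizes the chi-square statistic, Kulldorff's statistic and every other convex scan statistic exactly and simultaneously. For $k$ letters we find the MSR in expected time $k^{O(1)}\tilde O(N^{4/3})$. Finally, we show that any smaller exponent would give a polynomial speed-up over exhaustive search for cliques, which is known only through fast matrix multiplication. Our algorithms are deterministic and correct on every input; the noise is used only to bound their running time.

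## 1. MOTIVATION

Consider an $n\times n$ grid of $N=n^2$ cells, each holding one of $k$ letters. Under the null hypothesis, the letters are drawn independently from a distribution $P=\{p_1,\dots,p_k\}$. If a rectangle $r$ has $|r|$ cells, of which $Y_a$ hold the letter $a$, its chi-square value is

$$X^2(r)=\sum_{a=1}^k\frac{(Y_a-|r|p_a)^2}{|r|p_a}.$$

Sachan and Bhattacharya [13] studied the maximization of this statistic over the substrings of a string. They analyzed their algorithm under the null model, argued that other inputs should be no harder, and left two-dimensional grids as future work.

An analysis under the null model says little about the inputs that matter, since one scans a grid in the hope that the null model fails. The signal may consist of many clusters of any shape, which produce many nearly optimal rectangles. What such data have in common is noise. We therefore let an adversary choose the distribution of every cell, and require only that the cells are independent and not too close to deterministic. We handle two problems.

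PROBLEM 1 (MOST SIGNIFICANT RECTANGLE). *Find a rectangle with the highest value of $X^2$.*

PROBLEM 2 (HULL OF ALL RECTANGLES). *Every cell $c$ has a fixed baseline $b_c\in[\rho,1]$ and a measurement $x_c$ with $|x_c|\le b_c$. Let $B(r)$ and $S(r)$ be their sums over $r$. Find the vertices of the convex hull of the points $(B(r),S(r))$, where $r$ ranges over all rectangles including the empty one, and a rectangle for each vertex.*

A convex function of $(B,S)$ attains its maximum at a vertex of this hull. For two letters, take $b_c=1$ and let $x_c$ indicate the first letter. Then $X^2=(S-p_1B)^2/(p_1p_2B)$ is convex, so Problem 2 contains Problem 1. It also contains Kulldorff's likelihood ratio statistic [8] with unequal populations, and the maximum subarray problem for the entries $x_c-\theta b_c$, for all $\theta$ at once.

Let $\sigma$ be a lower bound on the variance of a cell (Definition 1). Our results are as follows.

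- Problem 2 is solved in expected time $\tilde O(N/(\rho\sigma))$ (Theorem 1). For constant $\rho$ and $\sigma$, this is the time needed to read the input, up to logarithmic factors.
- Problem 1 is solved in expected time $(k/\sigma)^{O(1)}\tilde O(N^{4/3})$ for every alphabet (Theorem 2).
- An algorithm with polynomial dependence on $k$ and an exponent below $4/3$ would beat exhaustive search for cliques by a polynomial factor (Theorem 3).

Section 2 reviews earlier work. Section 3 sets up the search space and proves an approximation lemma used by both algorithms. Section 4 describes the hull algorithm and Section 5 analyzes it. Section 6 treats larger alphabets, and Section 7 lists open questions.

## 2. RELATED WORK

For a linear score, the problem is Grenander's maximum subarray problem, which Kadane's method solves in $O(N^{3/2})$ time [5]. Tamaki and Tokuyama [16] reduced it to the min-plus product. The exponent can be lowered somewhat for bounded integer entries [17], and the recent subcubic algorithm for the min-plus product [2] lowers it for polynomially bounded integers. Backurs, Dikkala and Tzamos [3] showed that, for combinatorial algorithms, the exponent $3/2$ is optimal even for $\pm1$ entries under the clique hypothesis discussed in Section 6.2. Some assumption on the input is therefore needed for our bounds. Takaoka [15] obtained an expected time close to $N$ for a range of random inputs from an average-case min-plus algorithm. That result concerns one linear score, and gives no guarantee for an arbitrary signal.

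For convex scores of two totals, Bernholt, Eisenbrand and Hofmeister [6] solved the string problem in linear time using Minkowski sums. Applied to all bands of rows, this takes $O(N^{3/2})$ time. We use their observation in our last step. Agarwal, Phillips and Venkatasubramanian [1] and Matheny and Phillips [10] approximate convex scores by many linear ones, and Walther [18] scans a near-linear number of representative rectangles. These methods are not exact. Branch-and-bound methods [9, 12] are exact and often fast, but have no comparable guarantee. As in [9], we branch on intervals for the four edges of a rectangle. To our knowledge, no exact algorithm with exponent below $3/2$ was known for the chi-square statistic on noisy grids, for any $k\ge2$.

Our input model is a form of smoothed analysis [14], and Lemma 3 is in the spirit of the winner-gap arguments of Beier and Vöcking [4]. Lemma 1 trades the resolution of one variable against that of the others, as butterfly algorithms do [7]. A related compression of slabs appears in [10]. Encoding a clique in the edge positions of a rectangle is an idea of [3].

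## 3. DEFINITIONS AND OBSERVATIONS

We work on a real RAM, and $\tilde O$ hides powers of $\log N$. A rectangle $r=(r_1,r_2,r_3,r_4)$ consists of the columns $(r_1,r_2]$ and the rows $(r_3,r_4]$. We call its four coordinates *edges*. Each cell holds a vector $x_c\in\mathbb R^d$, and $S(r)=\sum_{c\in r}x_c$ is obtained from prefix sums in $O(d)$ time.

DEFINITION 1 (NOISY GRID). *A random grid is $\sigma$-noisy if the $x_c$ are independent, $\|x_c\|\le1$, and $\mathrm{Cov}\,S(r)\succeq\sigma|r|I$ for every rectangle with at least two cells.*

The last condition holds if every cell has covariance at least $\sigma I$. No assumption is made on the means. Note that $\sigma\le1$.

To express Problem 1 in this form, map the letter $a$ to the vector with coordinates $\sqrt{p_{\min}/p_i}\,(\mathbf 1_{i=a}-p_i)$, $1\le i\le k$. These vectors have norm at most 1 and lie in the hyperplane orthogonal to $(\sqrt{p_i})_i$, so $d=k-1$. Moreover,

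$$X^2(r)=\frac1{p_{\min}}\cdot\frac{\|S(r)\|^2}{|r|}.$$

Under $P$, the covariance of a cell is $p_{\min}I$. Suppose instead that every letter has probability at least $\pi$ in every cell. Then each cell's distribution dominates $(\pi/p_{\max})P$, so we may take $\sigma=\pi p_{\min}/p_{\max}$.

DEFINITION 2 (TILE). *Let $w$ be a power of two. A* pair of size $w$ *consists of the intervals $[iw,(i+1)w)$ and $[(i+g)w,(i+g+1)w)$ of integer positions in $[0,n]$, both nonempty, where $g\in\{2,3\}$. For $w=1$ we also allow $g=1$. A* tile *is the set of rectangles with $r_e\in I_e$ for $e=1,\dots,4$, where $(I_1,I_2)$ is a pair of size $w$ and $(I_3,I_4)$ is a pair of size $h$. Its* size *is $A=wh$.*

Every nonempty rectangle belongs to a tile. Indeed, if $r_2-r_1\ge2$, take the largest $w$ with $\lfloor r_2/w\rfloor-\lfloor r_1/w\rfloor\ge2$; this difference is then at most 3. The rows are treated in the same way. The rectangles of a tile have width in $[w,4w]$ and height in $[h,4h]$. They all contain the same $w$ or more *core columns* and the same $h$ or more *core rows*. There are $O(n/w)$ pairs of size $w$, so there are $O(N)$ tiles and

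$$\sum_{\text{tiles}}A=O(N\log^2N).\tag{1}$$

Fix a tile. The *level-$j$ blocks* of $I_1$ and $I_2$ are their dyadic subintervals of length $\max(1,2^{-j}w)$. Those of $I_3$ and $I_4$ are defined with $h$ in place of $w$. Each edge has at most $2^j$ such blocks, and each block has at most two children at the next level. We use two observations repeatedly.

- Moving an edge within a level-$p$ block sweeps a strip of at most $4\cdot2^{-p}A$ cells.
- If two perpendicular edges move within blocks of levels $p$ and $q$, their strips cross in at most $2^{-p-q}A$ cells.

A score $V$ depends on the four edges, and possibly on a fifth variable $\theta\in[-1,1]$, called the slope. The level-$j$ blocks of $\theta$ are the $2^j$ closed dyadic intervals of length $2^{1-j}$. A *level-$j$ box* is a product of level-$j$ blocks, one for each variable. The *mixed difference* of $V$ in two variables is $V(a,z)-V(a',z)-V(a,z')+V(a',z')$, with the remaining variables fixed.

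DEFINITION 3 (SMOOTH SCORE). *A score $V$ is $(K,\alpha)$-smooth on a tile if every edge $e$ has three other variables, its* neighbours*, such that the following hold whenever $e$ moves within a level-$p$ block.*

1. *$V$ changes by at most $K2^{-\alpha p}$.*
2. *If a neighbour moves within a level-$q$ block, the mixed difference is at most $K2^{-\alpha(p+q)}$ in absolute value.*
3. *The mixed difference with any variable that is not a neighbour is zero.*

An arbitrary rectangle of a level-$j$ box is optimal in that box up to an error of order $K2^{-\alpha j}$. The next lemma shows that the error can be reduced to about $K4^{-\alpha j}$ at little cost. Let

$$\tau_j=4(1+3j)K4^{-\alpha j}.\tag{2}$$

LEMMA 1. *Let $V$ be $(K,\alpha)$-smooth, and let $Q$ boxes of level $j$ be given. For each box we can find a rectangle $r^*$ in it, its* champion*, such that $V(r^*,\theta)\ge V(r,\theta)-\tau_j$ for all $(r,\theta)$ in the box. In total this takes $O(Q+(j+1)Q^{2/3}2^{4j/3})$ evaluations of $V$ and dictionary operations.*

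PROOF. Fix an edge $e$. For $0\le q\le j$, a *node of order $q$* is a pair $(J,\Gamma)$, where $J$ is a level-$(2j-q)$ block of $e$, and $\Gamma$ consists of a level-$q$ block for each neighbour of $e$. We assign to the node a position $c\in J$ such that

$$V(a,z)\le V(c,z)+(1+3q)K4^{-\alpha j}\tag{3}$$

for every $a\in J$ and every setting $z$ of the other variables that places the neighbours in $\Gamma$.

For $q=0$, any position of $J$ works by condition 1. For $q\ge1$, let $\Gamma^+$ consist of the parents of the blocks of $\Gamma$. For each child $J'$ of $J$, recursively obtain the position $c'$ of the node $(J',\Gamma^+)$, which has order $q-1$. Fix one setting $z_0$ compatible with $\Gamma$, and let $c$ be the best of these at most two positions at $z_0$.

To check (3), let $a\in J'$. Change $z_0$ into $z$ one variable at a time. Conditions 2 and 3 give

$$V(c',z)-V(c,z)\le V(c',z_0)-V(c,z_0)+3K2^{-\alpha(2j-q)-\alpha q}\le3K4^{-\alpha j}.$$

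Together with (3) for $(J',\Gamma^+)$, this proves (3) for $(J,\Gamma)$.

A level-$j$ box determines a node of order $j$ for each edge, and we let $r^*$ consist of the four assigned positions. Replacing the edges of $r$ by those of $r^*$ one at a time loses at most $\tau_j$.

We compute nodes on demand and store them. The recursion reaches at most $Q2^t$ nodes of order $j-t$ for each edge. Also, at most $2^{j+t}\cdot2^{3(j-t)}=2^{4j-2t}$ such nodes exist. The smaller of these two numbers is at most

$$(Q2^t)^{2/3}(2^{4j-2t})^{1/3}=Q^{2/3}2^{4j/3}.$$

Summing over $t$ completes the proof. □

## 4. THE HULL ALGORITHM

We compute the upper hull; the lower hull follows by negating $x$. Define

$$V(r,\theta)=S(r)-\theta B(r).$$

For $\theta>1$ the only maximizer is the empty rectangle, and for $\theta<-1$ it is the whole grid. Every other vertex of the upper hull therefore maximizes $V(\cdot,\theta)$ for some $\theta\in[-1,1]$.

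For these slopes, $|x_c-\theta b_c|\le2$. Let the neighbours of an edge be the two perpendicular edges and $\theta$. Opposite edges have zero mixed difference. By the two observations in Section 3, $V$ is $(8A,1)$-smooth on every tile.

Algorithm 1 processes one tile. We assume $h\le w$, exchanging rows and columns if necessary, and put $j^*=\lceil\frac12\log_2A\rceil$. Since $w$ and $h$ are powers of two, $h\le2^{j^*}\le w$.

**Algorithm 1** Candidate hull vertices of one tile

```
 1: live ← { the level-0 box }
 2: for j = 0 to j* do
 3:    find the champion r* of every live box (Lemma 1)
 4:    for each level-j slope block Θ do
 5:       E ← upper envelope of the lines V(r*, ·)
               over the live boxes with slope block Θ
 6:       such a box survives if V(r*, θ) ≥ E(θ) − τ_j for some θ in Θ
 7:    end for
 8:    if j < j* then live ← children of the survivors
 9: end for
10: for each pair (r3, r4) occurring in a survivor of level j* do
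11:    U1, U2 ← unions of the blocks of edges 1 and 2 in these survivors
12:    output the hull vertices of { (B(r), S(r)) : r1 in U1, r2 in U2 }
13: end for
```

Lines 5 and 6 take logarithmic time per box, by sorting and binary search. In line 10, the blocks of edges 3 and 4 are single positions, because $2^{j^*}\ge h$. With these two edges fixed, $(B(r),S(r))$ is the difference of a point depending on $r_2$ and a point depending on $r_1$. Line 12 therefore computes the hull of a planar Minkowski sum, in $\tilde O(|U_1|+|U_2|)$ time.

We run Algorithm 1 on all tiles, add the empty rectangle and the whole grid, and take the upper hull of the output. For a fixed tile, let $H(\theta)$ be the maximum of $V(\cdot,\theta)$ over the tile.

LEMMA 2. *The algorithm is correct on every input. Moreover, the champion of a level-$j$ survivor with slope block $\Theta$ satisfies*

$$V(r^*,\theta)\ge H(\theta)-2\tau_j\quad\text{for some }\theta\in\Theta.\tag{4}$$

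PROOF. Suppose that a live box contains a pair $(r,\theta)$ with $V(r,\theta)=H(\theta)$. Its champion satisfies $V(r^*,\theta)\ge H(\theta)-\tau_j\ge E(\theta)-\tau_j$, so the box survives. By induction on $j$, every box containing such a pair is live and survives. It follows that $E\ge H-\tau_j$ throughout $\Theta$, which gives (4).

It also follows that every vertex of the upper hull, apart from the two added by hand, belongs to one of the sets in line 12. It is an extreme point of that set, so it is output. □

## 5. ANALYSIS OF THE HULL ALGORITHM

We first show that noise confines each edge of a nearly optimal rectangle to a few short intervals, whatever the signal is. We then show that the slope adds almost nothing to the number of survivors.

We use two standard inequalities. Let $Y$ be a sum of independent variables, each within $b$ of its mean, and let $s^2=\mathrm{Var}\,Y$.

- *Bernstein:* $\Pr(|Y-\mathbb EY|\ge z)\le2\exp\bigl(-z^2/(2s^2+2bz/3)\bigr)$.
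- *Berry–Esseen:* the distribution function of $(Y-\mathbb EY)/s$ is within $b/s$ of the standard normal one.

The following lemma is stated for vectors, since Section 6 needs it in that form. Call a score $\Psi(r)=\psi_r(S(r))$ *steep* if the functions $\psi_r$ are deterministic and have the following property. For every $r$ and $s\in\mathbb R^d$ there is a unit vector $u$ such that

$$\psi_r(s+\delta)\ge\psi_r(s)+\langle u,\delta\rangle\quad\text{whenever }\langle u,\delta\rangle\ge0.$$

For fixed $\theta$, the score $V(\cdot,\theta)$ is steep. So is $c_r\|S(r)\|$ for any constants $c_r\ge1$.

LEMMA 3. *Let the grid be $\sigma$-noisy. Fix a tile, an edge $e$, a steep score $\Psi$ and a number $t\ge1$. Call a rectangle of the tile* near-optimal *if its score is within $t$ of the maximum over the tile. With probability $1-O(N^{-10})$, for every $j$, the positions of $e$ in the near-optimal rectangles lie in*

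$$\tilde O\left(1+\frac{d\,t^2}{\sigma\,2^{-j}A}\right)$$

*level-$j$ blocks.*

PROOF. By symmetry, let $e$ be the right edge, and number its positions $0,1,2,\dots$ from the core outwards. Call a cell *free* if it lies in a core row and in one of the columns swept by $e$. Condition on all other cells. A rectangle with $e$ at position $a$ contains exactly the first $a$ free columns. Let $M_a$ be the highest score of a rectangle with $e$ at a position at most $a$. It depends only on the first $a$ free columns.

Put $\ell=\lceil10^6dt^2\ln N/(\sigma h)\rceil$ and $s_i=(i-1)\ell$. For each $i\ge1$ such that $i\ell$ is a position of $e$, let the *window* $W_i$ consist of the free cells in the columns $(s_i,i\ell]$. A window has at least $h\ell$ cells, so windows exist only if $d\le N$.

*Typical windows.* The covariance matrix $\mathbf C$ of $S(W_i)$ satisfies $\mathbf C\succeq\sigma h\ell I$. Let

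$$\xi=\mathbf C^{-1/2}\bigl(S(W_i)-\mathbb ES(W_i)\bigr),$$

and call $W_i$ *typical* if $\|\xi\|\le6\sqrt{d\ln N}$. Each coordinate of $\xi$ has variance 1 and is a sum of independent centred terms bounded by $2/\sqrt{10^6\ln N}$. By Bernstein's inequality, all windows are typical with probability $1-O(N^{-15})$.

*Near misses and large gains.* Let $\mathcal R_i$ be the set of rectangles of the tile with $e$ in $[i\ell,(i+1)\ell)$. Each of them contains $W_i$. Define two events:

- $E_i$: the window $W_i$ is typical, and some $r\in\mathcal R_i$ has $\Psi(r)\ge M_{s_i}-t$.
- $F_i$: some $r\in\mathcal R_i$ has $\Psi(r)>M_{s_i}+t$.

We claim that, conditionally on the first $s_i$ free columns,

$$\Pr(F_i)\ge\tfrac1{10}\Pr(E_i).\tag{5}$$

Replace each cell of $W_i$, independently with probability $\varepsilon=1/(144d\ln N)$, by a fresh sample from its own distribution. The new grid has the same conditional distribution as the old one, and the same value of $M_{s_i}$.

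Suppose that the old grid satisfies $E_i$. Choose a witness $r$, and let $u$ be the unit vector that steepness provides at $S(r)$. Let $\delta$ be the change in $S(W_i)$, and put $Y=\langle u,\delta\rangle$ and $\nu=u^{\mathsf T}\mathbf Cu$. Given the old grid, $Y$ is a sum of independent terms, each within 4 of its mean, and

$$|\mathbb EY|=\varepsilon|\langle u,\mathbf C^{1/2}\xi\rangle|\le\tfrac12\sqrt{\varepsilon\nu},\qquad \mathrm{Var}\,Y\ge\varepsilon\nu\ge(80t)^2 .$$

By the Berry–Esseen inequality, $Y$ exceeds its mean by one standard deviation with probability at least $0.158-4/80>1/10$. In that case $Y\ge\frac12\sqrt{\varepsilon\nu}>2t$, so the new grid satisfies $F_i$. This proves (5).

*Counting near misses.* Fix $i_0$ and let $i$ run through $i_0,i_0+2,i_0+4,\dots$. The events $E_i$ and $F_i$ are determined by the first $s_{i+2}$ free columns. By (5), the factor

$$\left(1+\tfrac1{10}\mathbf 1_{E_i}\right)(1-\mathbf 1_{F_i})\le1+\tfrac1{10}\mathbf 1_{E_i}-\mathbf 1_{F_i}$$

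has conditional expectation at most 1. Hence the product of these factors has expectation at most 1. By Markov's inequality, the probability that no $F_i$ occurs while at least $200\ln N$ of the $E_i$ occur is at most $1.1^{-200\ln N}\le N^{-19}$. We exclude this event for every $i_0$, and assume that all windows are typical.

Let $a_0$ be the smallest position of $e$ in a near-optimal rectangle. If $s_i\ge a_0$, then $M_{s_i}\ge\max\Psi-t$, so $F_i$ fails. On the other hand, $E_i$ holds whenever $\mathcal R_i$ contains a near-optimal rectangle. Considering both parities of $i$, we see that only $O(\log N)$ intervals $[i\ell,(i+1)\ell)$ with $s_i\ge a_0$ contain a near-optimal position. At most two other such intervals do. Each interval meets at most

$$2+\frac{\ell}{\max(1,2^{-j}w)}\le3+\frac{10^6dt^2\ln N}{\sigma2^{-j}A}$$

level-$j$ blocks. □

We return to Algorithm 1. Fix a tile and a level $j\le j^*$, and write $\eta=2^{-j}$. Since $\eta^2A\ge1/2$, we have

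$$\tau:=\tau_j=32(1+3j)\eta^2A\ge16.$$

Divide the baseline axis into *bands* of length $\eta A$. Two survivors belong to the same *group* if they have the same slope block and the baselines of their champions lie in the same band. There could be about $\eta^{-2}$ groups, but convexity allows far fewer.

LEMMA 4. *There are $O((j+1)/\eta)$ groups. For each group there is a multiple $\theta_1\in[-1,1]$ of $1/N$ such that every champion in the group satisfies $V(r^*,\theta_1)\ge H(\theta_1)-3\tau$.*

PROOF. For each real $\theta$, choose a rectangle of the tile that attains $H(\theta)$, and let $\beta(\theta)$ be its baseline. The function $\beta$ is non-increasing, with values in $[0,16A]$.

Consider a survivor with slope block $\Theta=[\theta^-,\theta^+]$, and let $\theta$ satisfy (4). Let $r'$ be the chosen maximizer at $\theta'=\theta^++\eta$. Adding the inequalities $V(r^*,\theta)\ge V(r',\theta)-2\tau$ and $V(r',\theta')\ge V(r^*,\theta')$ gives

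$$(\theta'-\theta)\bigl(B(r^*)-B(r')\bigr)\ge-2\tau.$$

The same argument applies at $\theta^--\eta$. Hence

$$\beta(\theta^++\eta)-2\tau/\eta\le B(r^*)\le\beta(\theta^--\eta)+2\tau/\eta.$$

Alternate intervals $[\theta^--\eta,\theta^++\eta]$ have disjoint interiors, so the differences $\beta(\theta^--\eta)-\beta(\theta^++\eta)$ sum to at most $32A$. Summing over the $1/\eta$ slope blocks, the number of groups is at most

$$\frac2\eta+\frac{32A+4\tau/\eta^2}{\eta A}=O\left(\frac{j+1}\eta\right).$$

Now fix a group. Let $B_0$ be the left end of its band, and let $\theta_0$ minimize $H(\theta)+\theta B_0$ on $\Theta$. For a champion in the group,

$$H(\theta)-V(r^*,\theta)=\bigl[H(\theta)+\theta B_0\bigr]-S(r^*)+\theta\bigl(B(r^*)-B_0\bigr).$$

The last term varies by at most $2\eta^2A$ on $\Theta$. By (4), the left side is therefore at most $2\tau+2\eta^2A$ at $\theta_0$. The left side is $N$-Lipschitz in $\theta$, so rounding $\theta_0$ to a multiple of $1/N$ adds at most 1. The total is at most $3\tau$. □

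LEMMA 5. *On a $\sigma$-noisy grid, with probability $1-O(N^{-7})$, every tile has $\tilde O((1+\mu)^3/(\rho\eta))$ survivors at every level, where $\mu=\min(\eta^{-1},\eta^3A/\sigma)$.*

PROOF. Apply Lemma 3 with $t=3\tau_j$ to every tile, edge and level, and to every slope that is a multiple of $1/N$. These are $O(N^2\log N)$ applications. By Lemma 4, within one group each of the edges 1, 3 and 4 then lies in one of $\tilde O(1+\eta^3A/\sigma)$ blocks. It also lies in one of at most $1/\eta$ blocks. This leaves $\tilde O((1+\mu)^3)$ choices for the three blocks.

Fix these three blocks. The blocks of edge 2 have length $\eta w\ge1$. If two champions use blocks of edge 2 that are $i$ apart, their baselines differ by at least $\rho(i-1)\eta A-12\eta A$. Within a group they differ by less than $\eta A$. Hence $O(1/\rho)$ blocks of edge 2 are possible. Multiplying by the number of groups gives the bound. □

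THEOREM 1. *Problem 2 is solved by a deterministic algorithm that is correct on every input. On every $\sigma$-noisy grid it runs in time $\tilde O(N/(\rho\sigma))$, both with probability $1-O(N^{-7})$ and in expectation. The algorithm need not know $\sigma$.*

PROOF. Assume the event of Lemma 5, and fix a tile. From the definition of $\mu$,

$$\mu^3\le\eta^{-2}\cdot\frac{\eta^3A}\sigma=\frac{\eta A}\sigma,\qquad \mu^2\le\eta^{-1}\cdot\frac{\eta^3A}\sigma=\frac{\eta^2A}\sigma.$$

Also $\eta^{-2}\le2A$. A survivor has at most 32 children. By Lemma 1, the next level therefore costs

$$\tilde O\left(\frac{(1+\mu)^3}{\rho\eta}+\frac{(1+\mu)^2}{\rho\eta^2}\right)=\tilde O\left(\frac A{\rho\sigma}\right).$$

It remains to bound lines 10–13, for which $\eta=\Theta(A^{-1/2})$. If $\sigma\ge A^{-1/2}$, then $\mu=O(1)$. There are then $\tilde O(\sqrt A/\rho)$ survivors, each contributing at most $2\eta w\le2\sqrt A$ positions, so the cost is $\tilde O(A/\rho)$. If $\sigma<A^{-1/2}$, we use the fact that there are at most $h^2$ pairs $(r_3,r_4)$, each with at most $2w$ positions. Their cost is $\tilde O(h^2w)$, and $h^2w\le A^{3/2}\le A/\sigma$.

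Summing over the tiles with (1) gives the high-probability bound. On every input, a tile has at most $2^{5j^*}=O(N^{5/2})$ boxes at each level, and there are $O(N)$ tiles. The exceptional event thus contributes a negligible amount to the expectation. □

### 5.1 Nature of the Grid

Theorem 1 allows the distributions of the cells to be chosen with full knowledge of the algorithm. For example, take any binary image and flip each pixel independently with a fixed probability in $(0,1)$. The MSR of the result is found in expected time $\tilde O(N)$.

Some dependence is also allowed. Let the letters form a nearest-neighbour Markov random field in which every letter has conditional probability at least $\pi$. Condition on the cells of one colour of the checkerboard. The remaining cells are independent, and they make up at least a third of every rectangle with two or more cells. Definition 1 therefore holds conditionally, with $\sigma$ divided by 3. Our time bounds, including that of the next section, hold for such fields as well.

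## 6. THE PROBLEM FOR LARGER ALPHABETS

With more than two letters, the strips swept by two edges interact through their inner product, in addition to the cells that they share. This makes the score less smooth, and it changes the exponent.

### 6.1 Finding the MSR

Let $V(r)=\|S(r)\|^2/|r|$. There is now no slope, and the neighbours of an edge are the other three edges.

We first compute the maximum $\lambda_0$ of $V$ over the $O(N)$ products of two dyadic intervals. An interval of length $l$ is a disjoint union of dyadic intervals, with at most two of each length. The square roots of their lengths sum to less than $7\sqrt l$. By the triangle inequality,

$$\lambda_0\le\max_rV(r)\le\lambda:=49^2\lambda_0.\tag{6}$$

If $\lambda_0=0$, every rectangle is optimal. Otherwise we skip the tiles with $16A<\lambda_0$, which contain no optimum because $V(r)\le|r|$.

LEMMA 6. *On every remaining tile, $V$ is $(C\sqrt{\lambda A},\,3/4)$-smooth, where $C$ is an absolute constant.*

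PROOF. Let $D=\sqrt{\lambda A}$, so that $D=O(A)$. Let $\Delta_1$ and $\Delta_2$ denote the differences caused by moving two distinct edges within blocks of levels $p$ and $q$. Put $\eta_1=2^{-p}$ and $\eta_2=2^{-q}$.

By (6), the sum over a strip of $s$ cells has norm at most $\min(s,\sqrt{\lambda s})\le\lambda^{1/4}s^{3/4}$. Hence, throughout the tile,

$$\|S\|=O(D),\qquad\|\Delta_iS\|=O\bigl(\sqrt{DA}\,\eta_i^{3/4}\bigr),\qquad\|\Delta_1\Delta_2S\|\le A\eta_1\eta_2.$$

The mixed difference of a product $fg$ is a sum of four terms of the forms

$$(\Delta_1\Delta_2f)g,\quad(\Delta_1f)(\Delta_2g),\quad(\Delta_2f)(\Delta_1g),\quad f(\Delta_1\Delta_2g),$$

where each factor is evaluated at some of the four rectangles involved. Applying this to $G=\langle S,S\rangle$ and using $D=O(A)$, we obtain

$$G=O(DA),\qquad\Delta_iG=O\bigl(DA\,\eta_i^{3/4}\bigr),\qquad\Delta_1\Delta_2G=O\bigl(DA(\eta_1\eta_2)^{3/4}\bigr).$$

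The width and height lie in $[w,4w]$ and $[h,4h]$. So $f=1/|r|$ satisfies

$$f=O(1/A),\qquad\Delta_if=O(\eta_i/A),\qquad\Delta_1\Delta_2f=O(\eta_1\eta_2/A).$$

Applying the product rule to $V=Gf$ gives $\Delta_1V=O(D\eta_1^{3/4})$ and $\Delta_1\Delta_2V=O(D(\eta_1\eta_2)^{3/4})$. □

On each remaining tile, we refine boxes as in Algorithm 1 for $j=0,\dots,\log_2\max(w,h)$, with $\tau_j$ given by (2) and Lemma 6. Let $E$ be the larger of $\lambda_0$ and the best champion value at the current level of the tile. A box survives if $V(r^*)\ge E-\tau_j$. At the last level every box is a single rectangle, and we return the best one over all tiles.

THEOREM 2. *This algorithm maximizes $\|S(r)\|^2/|r|$ whenever all $\|x_c\|\le1$, and hence solves Problem 1 on every input. On every $\sigma$-noisy grid it runs in time $\tilde O\bigl(d(d/\sigma)^4N^{4/3}\bigr)$, both with probability $1-O(N^{-7})$ and in expectation.*

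PROOF. Let $V_T$ be the maximum of $V$ on a tile, and let $M=\max(V_T,\lambda_0)$. If $V_T\ge\lambda_0$, the box containing a maximizer of the tile survives at every level, by induction. This proves correctness. It also shows that $E\ge M-\tau_j$, which is immediate when $V_T<\lambda_0$. Every survivor therefore has $V(r^*)\ge M-2\tau_j$, and so

$$\sqrt{V(r^*)}\ge\sqrt M-\frac{2\tau_j}{\sqrt M}\ge\sqrt{V_T}-\frac{2\tau_j}{\sqrt{\lambda_0}}.$$

Consider the score $\Psi(r)=4\sqrt{A\,V(r)}$. It equals $c_r\|S(r)\|$ with $c_r=4\sqrt{A/|r|}\ge1$, so it is steep. With $\eta=2^{-j}$, the champion of every survivor is within

$$t=\max\bigl(1,\ 8\tau_j\sqrt{A/\lambda_0}\bigr)=\tilde O(1+\eta^{3/2}A)$$

of the maximum of $\Psi$ on the tile. The number $t$ is deterministic, because $\lambda/\lambda_0$ is a constant.

Apply Lemma 3 to all tiles, edges and levels, and note that $\eta A\ge1$. Each edge of a survivor lies in one of $\tilde O((d/\sigma)(1+\mu))$ blocks, where now $\mu=\min(\eta^{-1},\eta^2A)$. There are thus $\tilde O((d/\sigma)^4(1+\mu)^4)$ survivors, each with at most 16 children.

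We have $\mu^3\le A$, $\mu^2/\eta\le A$ and $1/\eta\le A$. By Lemma 1, the number of evaluations at the next level is

$$(d/\sigma)^4\,\tilde O\left((1+\mu)^4+\left(\frac{(1+\mu)^2}\eta\right)^{4/3}\right)=(d/\sigma)^4\,\tilde O(A^{4/3}).$$

An evaluation takes $O(d)$ time. Summing with (1) gives the high-probability bound. The time is $\tilde O(dN^3)$ on every input, so the same bound holds in expectation. □

### 6.2 Optimality of the Exponent

Exhaustive search detects a clique of fixed size $K$ in a graph on $v$ vertices in $O(v^K)$ time. Fast matrix multiplication lowers the exponent [11]. The *combinatorial clique hypothesis* states that combinatorial algorithms, informally those that avoid such algebraic methods, cannot lower it (see [3]). The following reduction is unconditional and uses no such methods.

THEOREM 3. *Let $\gamma,\gamma'\ge1$. Suppose that an algorithm solves Problem 1 with probability at least $2/3$ in time $O(k^{\gamma'}N^\gamma)$ whenever $P$ is uniform, the cells are independent, and every letter has probability at least $1/(2k)$ in every cell. Then, for every fixed $q\ge2$, one call to it detects a clique of size $4q$ with probability $2/3-o(1)$, in total time $O(v^{(3q+10)\gamma+\gamma'})$.*

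If $\gamma<4/3$, this exponent is less than $4q$ for large $q$. On the other hand, these grids have $\sigma=1/(2k)$, so Theorem 2 solves them in time $k^{O(1)}\tilde O(N^{4/3})$.

PROOF. Each edge of the rectangle will select a quarter of the clique. We construct a deterministic vector field $\mu_c$, and then use it as the bias of the letters. Let

$$m=v^q,\qquad\Gamma=6q^2(v+3),\qquad s=\lceil\sqrt m\,\rceil\,\Gamma^4,\qquad\ell=2ms,$$

$$L=10\Gamma\ell,\qquad T=2Ls,\qquad\lambda=1280\,\Gamma^2T=51200\,\Gamma^3ms^2.$$

The grid is the square $[-L-\ell,L+\ell]^2$, so $N=O(\Gamma^{10}m^3)=O(v^{3q+10})$.

*Clique vectors.* An *option* of an edge $e$ is an ordered $q$-tuple of vertices that form a clique. We encode it as a vector $y_e$ with $6q^2$ groups of $v$ coordinates, one group for each pair of edges $e<f$ and each $i,i'\in\{1,\dots,q\}$. In this group:

- $y_e$ holds the adjacency vector of its $i$-th vertex, with $+1$ for neighbours and $-1$ elsewhere;
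- $y_f$ holds the indicator vector of its $i'$-th vertex;
- the vectors of the other two edges are zero.

The group contributes $v+3$ to $\|y_1+y_2+y_3+y_4\|^2$ if the two vertices are adjacent, and $v-1$ otherwise. It contributes at most $v$ if $y_e$ or $y_f$ is replaced by zero. So a clique of size $4q$ gives the value $\Gamma$. If there is no such clique, convexity gives

$$\Bigl\|\sum_et_ey_e\Bigr\|^2\le\Gamma-3\quad\text{for all options and all }t_e\in[0,1].\tag{7}$$

Also $\|y_e\|^2\le\Gamma$. We pad each list of options to length $m$ with zero vectors.

*Arms.* Attach to each side of the square $[-L,L]^2$ an *arm* of size $2L\times\ell$. Reading outwards, the arm of edge $e$ has, for each option, $s$ lines of cells equal to $y_e$ followed by $s$ lines equal to $-y_e$. These coordinates vanish outside the arms. Let $Z(r)$ be their sum over $r$. One arm contributes a vector of norm at most $\sqrt\Gamma\min(|r|,2T)$. Hence, for every rectangle,

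$$\|Z(r)\|^2/|r|\le64\,\Gamma T=\lambda/(20\Gamma).\tag{8}$$

*Background.* We add nine coordinates that favour large rectangles, but do not distinguish between those containing $[-L,L]^2$. Define $\phi:[-L-\ell,L+\ell]\to\mathbb R^3$ by

$$\phi(a)=\begin{cases}\bigl(\sqrt{a-L/2},\ 0,\ \sqrt L/2\bigr)&\text{if }a\ge L,\\[2pt] \bigl(0,\ -\sqrt{-a-L/2},\ -\sqrt L/2\bigr)&\text{if }a\le-L,\end{cases}$$

and by linear interpolation on $[-L,L]$. For $a<a'$, let $g(a,a')=\|\phi(a')-\phi(a)\|^2/(a'-a)$. This function has three properties.

1. If $a\le-L$ and $a'\ge L$, then $g=1$, by direct calculation.
2. The map $\phi$ is $(2L)^{-1/2}$-Lipschitz on each of its three pieces, so $g\le(a'-a)/(2L)$.
3. We always have $g\le1$. By symmetry, the only case not covered above is $-L<a<L<a'$. The function $a\mapsto\|\phi(a')-\phi(a)\|^2-(a'-a)$ is convex on $[-L,L]$ and non-positive at both ends, which settles it.

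Give the cell in column $a$ and row $b$ the nine coordinates

$$\sqrt\lambda\,\bigl(\phi(a)-\phi(a-1)\bigr)\otimes\bigl(\phi(b)-\phi(b-1)\bigr).$$

Their norm is at most $\sqrt\lambda/(2L)=\sqrt{32\Gamma/m}$, which is at most 1 for large $v$. The complete field $\mu$ thus has $d=9+6q^2v\le\Gamma$ coordinates, all in $[-1,1]$. Its sums satisfy

$$\bar V(r):=\frac{\|\mu(r)\|^2}{|r|}=\lambda\,g(r_1,r_2)\,g(r_3,r_4)+\frac{\|Z(r)\|^2}{|r|}.$$

*The gap.* Suppose that there is a clique. Place each edge after the $s$ positive lines of its option. Then both factors $g$ equal 1, and $Z(r)=T\sum_ey_e$. Therefore

$$\bar V(r)\ge\lambda+\frac{T^2\Gamma}{4(L+\ell)^2}\ge\lambda+s^2(\Gamma-1).$$

Suppose now that there is no clique. If a side of $r$ has length at most $2L-\ell$, then one factor $g$ is at most $1-1/(20\Gamma)$, and (8) gives $\bar V(r)\le\lambda$. Otherwise $r$ meets each arm, if at all, in a part adjacent to the inner square. So $Z(r)=T\sum_et_ey_e$ for some options and some $t_e\in[0,1]$. By (7),

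$$\bar V(r)\le\lambda+\frac{T^2(\Gamma-3)}{(2L-\ell)^2}\le\lambda+s^2(\Gamma-2).$$

Since $s^2\Gamma\le\lambda$, the square roots of the two thresholds differ by at least

$$\frac{s^2}{2\sqrt{2\lambda}}\ge\frac{\Gamma^{5/2}}{640}.$$

*Letters.* Use $k=2d$ letters $i^+$ and $i^-$, for $1\le i\le d$. In cell $c$, draw $i^\pm$ with probability $(2\pm\mu_{c,i})/(2k)\ge1/(2k)$. If all counts were equal to their expectations, we would have $2kX^2(r)=\bar V(r)$.

By Hoeffding's inequality, with probability $1-o(1)$, every count in every rectangle is within $2\sqrt{|r|\ln N}$ of its expectation. The triangle inequality then gives, for all $r$,

$$\Bigl|\sqrt{2kX^2(r)}-\sqrt{\bar V(r)}\Bigr|=O\bigl(k^{3/2}\sqrt{\ln N}\bigr)=o(\Gamma^{5/2}).$$

The chi-square value of the MSR therefore decides whether the clique exists. Building the grid takes $O(kN)$ time and $k=O(v)$, which gives the stated bound. □

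## 7. CONCLUSIONS AND FUTURE WORK

We showed that noise makes exact scanning of a grid substantially cheaper, regardless of the signal. For scalar data, all convex scan statistics can be maximized together in near-linear time. For the chi-square statistic over large alphabets the exponent is $4/3$, and it is optimal for combinatorial algorithms under the clique hypothesis.

Several questions remain. The alphabet in Theorem 3 grows as an arbitrarily small power of $N$, so for a fixed $k\ge3$ we know only that the exponent lies between 1 and $4/3$. That theorem also leaves room for faster algorithms based on matrix multiplication. We have not optimized the constants or logarithmic factors, and we have not evaluated the algorithms experimentally. Finally, it would be useful to remove the lower bound $\rho$ on the baselines, and to treat the three-dimensional grids that arise in space-time scans.

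## REFERENCES

[1] D. Agarwal, J. M. Phillips and S. Venkatasubramanian. The hunting of the bump: on maximizing statistical discrepancy. *SODA*, 2006.

[2] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[3] A. Backurs, N. Dikkala and C. Tzamos. Tight hardness results for maximum weight rectangles. *ICALP*, 2016.

[4] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

[5] J. Bentley. Programming pearls: Algorithm design techniques; Perspective on performance. *Commun. ACM*, 1984.

[6] T. Bernholt, F. Eisenbrand and T. Hofmeister. A geometric framework for solving subsequence problems in computational biology efficiently. *SoCG*, 2007.

[7] E. Candès, L. Demanet and L. Ying. A fast butterfly algorithm for the computation of Fourier integral operators. *Multiscale Model. Simul.*, 2009.

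[8] M. Kulldorff. A spatial scan statistic. *Comm. Statist. Theory Methods*, 1997.

[9] C. H. Lampert, M. B. Blaschko and T. Hofmann. Beyond sliding windows: object localization by efficient subwindow search. *CVPR*, 2008.

[10] M. Matheny and J. M. Phillips. Computing approximate statistical discrepancy. *ISAAC*, 2018.

[11] J. Nešetřil and S. Poljak. On the complexity of the subgraph problem. *Comment. Math. Univ. Carolin.*, 1985.

[12] D. B. Neill and A. W. Moore. Rapid detection of significant spatial clusters. *KDD*, 2004.

[13] M. Sachan and A. Bhattacharya. Mining statistically significant substrings using the chi-square statistic. *PVLDB*, 2012. arXiv:1207.0144.

[14] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 2004.

[15] T. Takaoka. Efficient algorithms for the maximum subarray problem by distance matrix multiplication. *Electron. Notes Theor. Comput. Sci.*, 2002.

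[16] H. Tamaki and T. Tokuyama. Algorithms for the maximum subarray problem based on matrix multiplication. *SODA*, 1998.

[17] V. Vassilevska Williams and Y. Xu. Truly subcubic min-plus product for less structured matrices, with applications. *SODA*, 2020.

[18] G. Walther. Optimal and fast detection of spatial clusters with scan statistics. *Ann. Statist.*, 2010.
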